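# Small Error Budgets Serialize Asynchronous Federated Learning with Inverse-Square Distance Weights and Noisy Updates

Claude

*Autonomous unpublished manuscript*

**Abstract—** In asynchronous federated learning, a stale update can be weighted by an error budget divided by the squared distance that the global model has moved since the client's download, up to a cap. That distance is produced by the earlier weights, so the rule feeds back on itself. We determine where the feedback leads when the budget is small and varies slowly, and the upload schedule is independent of the training noise. For bounded updates that are not concentrated in a small ball, one capped weight is enough to make the system serial for a long time with high probability. A greedy chain of non-overlapping local trainings then receives exactly the cap, and all other uploads receive almost nothing. For bounded gradients with added Gaussian noise in dimension $D$, and budgets with $\sum_k q_k^{D/4}<\infty$, the system almost surely becomes serial forever, from any history and under every such schedule. Serialization occurs for every distance exponent above one, under a corresponding summability condition. It fails for exponents at most one if all clients upload regularly. In the serial state with fixed cycle times, a uniquely fastest client ends up training the model alone, however small its lead.

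**Index Terms—** Asynchronous federated learning, aggregation weight, model distance, staleness, serialization, client starvation

## 1 Introduction

Asynchronous federated learning (FL) lets a server merge each local model on arrival. Fast devices do not wait for slow ones, but most updates are stale. Wu, Boban, and Dressler [1] control the resulting error with the aggregation weight

$$
\alpha_k=\min\left\{\bar\alpha,\ \frac{q_k}{(1-\gamma\mu)^{h_k}\,\|x_k-x_{\tau_k}\|^2}\right\}. \tag{1}
$$

Here $x_k$ is the global model, $x_{\tau_k}$ is the version on which the client trained, and $h_k$ is its number of local steps. The constants $\gamma$ and $\mu$ are the learning rate and a convexity factor, $\bar\alpha$ is a cap, and $q_k$ is an error budget.

A weight based on elapsed time is fixed by the schedule. The weight (1) is different, because a large weight lowers the next ones and small weights raise the next ones. We therefore ask: *when the budget is tightened, which uploads keep their weight?*

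One might expect all weights to shrink together, to order $q_k^{1/3}$. We show that they can instead split into two classes, and that under Gaussian noise and sufficiently fast budget decay they must. The server then acts as if it rejected every update trained on an outdated model and accepted the others at full weight. Tightening the budget further leaves the size of the accepted steps unchanged.

The contributions are as follows. All assume slowly varying budgets and a schedule independent of the training noise. The three theorems need neither convexity nor smoothness.

1) For bounded updates, we give an explicit budget threshold below which one capped weight makes the run serial. The failure probability per upload is at most a small-ball probability of the noise. The warm-up of [1] supplies such a capped weight (Theorem 4.1).

2) For any distance exponent $p>1$, and unbounded noise satisfying moment and small-ball bounds, a small budget leads to the serial state from every history. Under a summability condition, that state is almost surely permanent (Theorem 4.2).

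3) The condition $p>1$ is sharp when all clients upload regularly and the budget vanishes (Theorem 4.3).

4) We identify who trains the model in the serial state. Any gap between the cycle times of two groups eventually excludes the slower group. With memoryless uploads, a client's share is proportional to its squared upload rate (Section 5).

Section 2 reviews earlier work and Section 3 defines the system. Section 4 contains the main results, Section 5 applies them to upload scenarios, and Section 6 concludes. Longer proofs are in the Appendix.

## 2 Related Work

### 2.1 Weights Based on Model Distance

Dutta et al. [2] introduced a capped inverse-square learning rate for asynchronous SGD. Our model includes their rule as well as (1). Gap-Aware [3] and AsyncFedED [4] use weights that decay like the first power of the distance. Wilhelm and Kao [5] compare alternative distances experimentally.

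The analyses in [1]–[4] bound the optimization error in terms of the weights, or under conditions on them. They do not determine the weights that the feedback produces. To our knowledge, the present paper is the first to do so. The bound of [1] has non-vanishing error terms and is consistent with our results.

### 2.2 Rules That Reject Updates by Design

Picky SGD [6] discards an update whose distance exceeds a threshold. Its analysis counts the updates that must be accepted because the model has not moved, and the same observation underlies our chain. Under a hard threshold, rejected updates do not move the model at all. Under (1), every update moves it, and a state with uniformly small weights can be locally stable (Section 4.4).

Accepting an update only if the shared state is unchanged is the compare-and-swap protocol. Alistarh, Censor-Hillel, and Shavit [7] studied it under random schedulers. Alistarh, Sauerwald, and Vojnović [8] showed that a thread's success rate is of the order of its squared scheduling probability, up to a common factor. The square law in Section 5.2 is thus due to them. What is new is that a continuous weight rule turns itself into this protocol.

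### 2.3 Bias Toward Fast Clients

With constant weights, asynchronous SGD targets the objective weighted by upload frequencies; see Mahran, Maranjyan, and Richtárik [9]. A small speed advantage then causes a small bias. We show that under (1), an arbitrarily small advantage can exclude every other client.

## 3 System Design

### 3.1 Learning System

There are $N\ge2$ clients, and upload $k=0,1,\dots$ comes from client $i_k$. As in [1], a client downloads the new global model immediately after its own upload. Hence $\tau_k$ is one plus the index of that client's previous upload, or $0$ if there is none.

Let $v_k\in\mathbb R^D$ be the trained model minus $x_{\tau_k}$, and let $d_k=\|x_k-x_{\tau_k}\|$. The server computes

$$
x_{k+1}=x_k+\alpha_k\big(v_k-\chi\,(x_k-x_{\tau_k})\big),\qquad
\alpha_k=\bar\alpha\min\{1,(\theta_k/d_k)^p\}. \tag{2}
$$

Here $\chi\in\{0,1\}$, $\bar\alpha\in(0,1]$, $p>0$, and $\theta_k>0$. If $d_k=0$, then $\alpha_k=\bar\alpha$. The method of [1] is the case

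$$
\chi=1,\qquad p=2,\qquad \theta_k^2=\frac{q_k}{\bar\alpha(1-\gamma\mu)^{h_k}} .
$$

The rule of [2] has $\chi=0$ and $p=2$.

The sequences $(i_k)$ and $(\theta_k)$ form the *schedule*. It is arbitrary but independent of the training noise, and we condition on it. This covers the flexible uploading of [1], which depends only on link and computation resources. Let $\mathcal F_k$ be generated by the schedule, $x_0$, and $v_0,\dots,v_{k-1}$.

The weight formula in (2) applies for $k>k_0$. During the warm-up $k\le k_0$, we allow any $\mathcal F_k$-measurable weights in $(0,\bar\alpha]$. The warm-up of [1] uses $\bar\alpha$.

### 3.2 Greedy Chains and Serial Runs

For an upload $m$, define

$$
\nu(m)=\min\{k>m:\ \tau_k>m\}.
$$

This is the first upload whose training began after $m$ was merged. Equivalently, it is the first repetition in $i_m,i_{m+1},\dots$, so $\nu(m)\le m+N$.

We call the passage from $m$ to $\nu(m)$ a *link*, and the uploads strictly between them *skipped*. Skipped uploads come from distinct clients and satisfy $\tau_k\le m$. There are at most $N-1$ of them.

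The *chain* from $m$ is $m,\nu(m),\nu(\nu(m)),\dots$. It depends only on the upload order. It is the output of the classical earliest-finish rule for selecting non-overlapping intervals, applied to the training periods.

**Definition 3.1.** The link from $m$ to $m'=\nu(m)$ is *clean* if

$$
\alpha_m=\bar\alpha,\qquad \sum_{m<k<m'}\alpha_k\le\theta_{m'},\qquad \sum_{m<k<m'}\|x_{k+1}-x_k\|\le\theta_{m'} .
$$

The run is *serial on $[m,K]$* if all links of the chain from $m$ that start at or before $K$ are clean. It is *eventually serial* if this holds for some $m\ge k_0$ with $K=\infty$.

To explain the name, let $m_0<m_1<\cdots$ be a chain with clean links and put $z_n=x_{m_n+1}$. Then

$$
\|x_{\tau_{m_{n+1}}}-z_n\|\le\theta_{m_{n+1}},\qquad
\|z_{n+1}-z_n-\bar\alpha v_{m_{n+1}}\|\le\theta_{m_{n+1}}. \tag{3}
$$

The first bound is immediate. For the second, $z_{n+1}-\bar\alpha v_{m_{n+1}}$ is a convex combination of $x_{m_{n+1}}$ and $x_{\tau_{m_{n+1}}}$, both within $\theta_{m_{n+1}}$ of $z_n$. Up to these errors, one model is handed from client to client.

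## 4 Weight Dynamics and Serialization Analysis

### 4.1 Assumptions

Rescaling models and radii $\theta_k$ together leaves the weights unchanged. We choose the unit of length so that the bounds on $v_k$ below equal one. Let $\omega$ be a function such that

$$
\Pr(\|v_k-z\|\le r\mid\mathcal F_k)\le\omega(r)
$$

for all $k$, all $r>0$, and all $\mathcal F_k$-measurable $z$.

**Assumption 4.1.** (Slow variation) There is $\kappa\ge1$ with $\theta_k\le\kappa\theta_l$ whenever $|k-l|\le N$.

This holds for (1) when $h_k$ is bounded and consecutive budgets have bounded ratios.

**Assumption 4.2.** (Noisy updates) There are $\beta\ge1$ and $\sigma>0$ with $\mathbb E[\|v_k\|^\beta\mid\mathcal F_k]\le1$ and $\omega(r)\le(r/\sigma)^\beta$.

**Assumption 4.3.** (Unbounded noise) For each $r>0$ there is $\varphi(r)>0$ with $\Pr(\|v_k\|>r\mid\mathcal F_k)\ge\varphi(r)$ for all $k$.

Both noise assumptions hold with $\beta=D$ when a bounded update is perturbed by independent isotropic Gaussian noise of fixed variance. Mini-batch noise on a finite dataset satisfies neither. Theorem 4.1 uses only $\omega$ and applies to that case too.

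### 4.2 The Feedback Across One Link

If all weights are about $\alpha$, then distances are typically of order $\alpha$, and (2) suggests $\alpha^{p+1}\approx\theta^p$. This motivates the notation

$$
s_k=\theta_k^{p/(p+1)},\qquad A_k=\alpha_k/s_k,\qquad \Lambda=2N\kappa^p .
$$

The next lemma describes what happens after a step much larger than $s_k$. That step suppresses the skipped uploads. The upload ending the link then sees almost no movement and receives a still larger weight.

**Lemma 4.1.** Let $p\ge1$ and let Assumption 4.1 hold. Take $m\ge k_0$, $m'=\nu(m)$, $R\ge1$, and $0<\delta\le R$. Suppose every skipped upload satisfies

$$
\|v_k\|\le R,\qquad \|x_{m+1}-x_{\tau_k}\|\ge2\delta .
$$

Put $\Delta=\bar\alpha\Lambda R(\theta_{m'}/\delta)^p$ and $X=(\delta/s_{m'})^p/(\Lambda R)$.

(a) If $\Delta\le\delta$, both sums in Definition 3.1 are at most $\Delta$, and $\alpha_{m'}\ge\bar\alpha\min\{1,(\theta_{m'}/\Delta)^p\}$.

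(b) If $X\ge1$, then $\alpha_{m'}\ge\min\{\bar\alpha,\ s_{m'}X^p\}$. If also $s_{m'}X^p\ge\bar\alpha$, both sums are at most $\theta_{m'}$.

*Proof.* (a) We show by induction that each skipped upload moves the model by at most $\Delta/N$. If the earlier ones do, then $\|x_k-x_{m+1}\|\le\delta$, so $d_k\ge\delta$. Hence $\alpha_k\le\Delta/(2NR)$. Since $d^{-p}(R+d)$ is decreasing in $d$,

$$
\|x_{k+1}-x_k\|\le\bar\alpha(\kappa\theta_{m'})^p\,\frac{R+d_k}{d_k^p}
\le\bar\alpha(\kappa\theta_{m'})^p\,\frac{2R}{\delta^p}=\frac\Delta N .
$$

This bounds both sums. Since $m<\tau_{m'}\le m'$, it also gives $d_{m'}\le\Delta$.

(b) If $X\ge1$, then $\delta\ge s_{m'}$ and $\Delta=\bar\alpha s_{m'}/X\le\delta$. Moreover,

$$
\bar\alpha(\theta_{m'}/\Delta)^p=\bar\alpha^{1-p}s_{m'}X^p\ge s_{m'}X^p .
$$

Both claims now follow from (a). ∎

Noise supplies the separation that the lemma requires. Whenever $\tau_k\le m$, equation (2) gives

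$$
x_{m+1}-x_{\tau_k}=\alpha_m(v_m-c_{m,k}),\qquad
c_{m,k}=\chi(x_m-x_{\tau_m})-\frac{x_m-x_{\tau_k}}{\alpha_m}. \tag{4}
$$

The center $c_{m,k}$ is $\mathcal F_m$-measurable. Thus $v_m$ only has to avoid at most $N-1$ balls that are fixed before it is revealed.

### 4.3 Proof of Serialization

**Theorem 4.1.** Let $p=2$, let Assumption 4.1 hold, and let $\|v_k\|\le1$ for all $k$. Fix $K\ge m\ge k_0$ and $r\in(0,1]$. Suppose

$$
\theta_k\le\frac{\bar\alpha r^2}{8N\kappa^2}\qquad\text{for all }k>m. \tag{5}
$$

Then, on the event $\alpha_m=\bar\alpha$,

$$
\Pr(\text{serial on }[m,K]\mid\mathcal F_m)\ge1-(K-m+N)\,\omega(r).
$$

*Proof.* Consider a chain element $l$ with $\alpha_l=\bar\alpha$. Suppose $\|v_l-c_{l,k}\|\ge r$ for every upload $k$ skipped by its link. By (4), Lemma 4.1 applies with $R=1$ and $\delta=\bar\alpha r/2$. By (5),

$$
\Delta=\frac{8N\kappa^2\theta_{\nu(l)}^2}{\bar\alpha r^2}\le\theta_{\nu(l)}\le\delta .
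$$

So the link is clean and $\alpha_{\nu(l)}=\bar\alpha$. The supposition fails with conditional probability at most $\omega(r)$ per skipped upload. The links under consideration skip fewer than $K-m+N$ uploads, and a union bound finishes the proof. ∎

For (1), condition (5) reads $q_k\le\bar\alpha^3r^4(1-\gamma\mu)^{h_k}/(64N^2\kappa^4)$. As an example, suppose the updates contain independent noise that is uniform on a ball of radius $\sigma$. Then $\omega(\sigma/2)\le2^{-D}$, and a fixed budget below the threshold for $r=\sigma/2$ keeps the run serial for exponentially many uploads in $D$.

We next remove the need for an initial capped weight. The following two lemmas are proved in Appendices A.1 and A.2.

**Lemma 4.2.** Let $p>1$, let Assumptions 4.1 and 4.2 hold, and put $\zeta=\beta(1-p^{-2})$. There is $C_1=C_1(N,p,\kappa,\beta,\sigma)$ with the following property. For each $m\ge k_0$ there is an event $G_m\in\mathcal F_{\nu(m)}$ such that

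$$
\Pr(G_m^c\mid\mathcal F_m)\le C_1A_m^{-\zeta}.
$$

On $G_m$ we have $\alpha_{\nu(m)}\ge\min\{\bar\alpha,2\kappa\alpha_m\}$, and the link from $m$ is clean if $\alpha_m=\bar\alpha$.

**Lemma 4.3.** Let $p>1$ and let Assumptions 4.1–4.3 hold. For each $L\ge1$ there are $\rho_L>0$ and $\bar\theta_L\in(0,1]$ such that, if $m\ge k_0$ and $\theta_k\le\bar\theta_L$ for all $k\ge m$, then

$$
\Pr\Big(\max_{m<k\le m+2N}A_k\ge L\ \Big|\ \mathcal F_m\Big)\ge\rho_L .
$$

Write $S(m,K)=\sum_{k=m}^K\theta_k^{\beta(1-1/p)}$, where $K$ may be infinite.

**Theorem 4.2.** Let $p>1$ and let Assumptions 4.1 and 4.2 hold. Put $C=C_1\bar\alpha^{-\zeta}$.

(a) For $m\ge k_0$, on the event $\alpha_m=\bar\alpha$, the run is serial on $[m,K]$ with conditional probability at least $1-CS(m,K)$.

(b) Let Assumption 4.3 also hold. For each $\epsilon\in(0,1)$ there are $n_\epsilon$ and $\theta_*>0$ with the following property. Suppose $m\ge k_0$, $\theta_k\le\theta_*$ for all $k\ge m$, and

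$$
K\ge m^*:=m+n_\epsilon+N\log_2(1/\theta_m).
$$

Then, given any history $\mathcal F_m$, with probability at least $1-\epsilon-CS(m,K)$ the run is serial on $[l,K]$ for some $l\in[m,m^*]$.

(c) Let $S(k_0,\infty)<\infty$. Suppose that Assumption 4.3 holds, or that $i_k=i_{k-1}$ for infinitely many $k$. Then the run is almost surely eventually serial.

The constants depend on the schedule and the losses only through the parameters in the assumptions.

*Proof.* (a) At a capped upload $l$,

$$
C_1A_l^{-\zeta}=C\,\theta_l^{p\zeta/(p+1)}=C\,\theta_l^{\beta(1-1/p)} . \tag{6}
$$

On $G_l$, the link is clean and the next chain element is capped. Sum (6) over the possible first failures.

(b) Choose $L\ge1$ with $C_1L^{-\zeta}/(1-2^{-\zeta})\le\epsilon/2$, and set $\theta_*=\bar\theta_L$. Choose an integer $J$ with $(1-\rho_L)^J\le\epsilon/2$. Let $T$ be the first $k>m$ with $A_k\ge L$. This is a stopping time, and Lemma 4.3 gives $T\le m+2NJ$ with probability at least $1-\epsilon/2$.

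Condition on $\mathcal F_T$ and follow the chain $T=m_0<m_1<\cdots$. Suppose $G_{m_0},\dots,G_{m_{n-1}}$ all hold. Since $s_{\nu(l)}\le\kappa s_l$, Lemma 4.2 shows by induction that

$$
\alpha_{m_n}=\bar\alpha\qquad\text{or}\qquad A_{m_n}\ge2^nL .
$$

The probability of a first failure at some $m_n\le K$ is therefore at most

$$
\sum_{n\ge0}C_1(2^nL)^{-\zeta}+CS(m,K)\le\frac\epsilon2+CS(m,K).
$$

If there is no failure, then $\alpha_{m_n}\ge\min\{\bar\alpha,2^n\alpha_T\}$. Also $\alpha_T\ge s_T\ge\theta_T\ge\kappa^{-2J}\theta_m$. The cap is thus reached within $1+\log_2(\kappa^{2J}/\theta_m)$ links, each of length at most $N$. From there on, all links starting at or before $K$ are clean. This proves (b) with $n_\epsilon=N(2J+1+2J\log_2\kappa)$.

(c) Summability gives $\theta_m\to0$ and $S(m,\infty)\to0$. Under Assumption 4.3, apply (b) with $K=\infty$, let $m\to\infty$, and then let $\epsilon\to0$. In the other case, $i_m=i_{m-1}$ forces $d_m=0$ and hence $\alpha_m=\bar\alpha$. Apply (a) along these $m$. ∎

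For (1) with bounded $h_k$ and Gaussian noise, the condition in (c) is $\sum_kq_k^{D/4}<\infty$. It holds for $q_k=k^{-a}$ whenever $a>4/D$. Even though the budget vanishes, at least one in every $N$ consecutive uploads eventually receives the full weight $\bar\alpha$.

### 4.4 Sharpness

**Theorem 4.3.** Let $0<p\le1$ and $\theta_k\to0$, and let Assumptions 4.1 and 4.2 hold. Suppose every client uploads at least once in any $B$ consecutive uploads, for some fixed $B$.

(a) If $p<1$, then $\alpha_k\to0$ in probability along the uploads with $i_k\ne i_{k-1}$.

(b) If Assumption 4.3 holds, the run is almost surely not eventually serial.

The proof is in Appendix A.3. Consider regular uploads, Gaussian noise, and geometrically decreasing $\theta_k$. Theorems 4.2 and 4.3 show that the probability of becoming eventually serial is **one for $p>1$ and zero for $p\le1$**.

Assumption 4.3 cannot be dropped from Theorem 4.2(b). Take $N>p+1$, $\chi=0$, round-robin uploads, and a small constant $\theta$. If every $v_k$ equals a fixed vector of norm $1/2$, the uncapped weights obey

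$$
A_k=\bar\alpha\Big(\tfrac12\sum_{j=1}^{N-1}A_{k-j}\Big)^{-p}.
$$

This recursion does not involve $\theta$ and has a positive fixed point. With $c=p/(N-1)\in(0,1)$, its linearization has characteristic polynomial $z^{N-1}+c(z^{N-2}+\dots+1)$.

Multiplying by $z-1$ shows that every nonzero root satisfies $1=(1-c)z^{-1}+cz^{-N}$. For $|z|\ge1$ this forces $z=1$, which is not a root of the characteristic polynomial. The fixed point is therefore exponentially stable, and a neighborhood of it stays invariant under sufficiently small bounded noise in $v_k$. A warm-up that ends in this neighborhood keeps all weights of order $s_k$ forever.

Serialization is thus a nonlinear effect that a local stability analysis can miss. The waiting time $n_\epsilon$ for noise alone to trigger it may be very long. A capped warm-up, or two consecutive uploads from one client, supplies the trigger at once.

## 5 Scenarios

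By (3), it remains to find out which clients appear on the chain.

### 5.1 Bounded Cycle Times

A *cycle* is the time from a client's download to its next upload. In this subsection, all clients start at time zero and keep uploading, and upload times are distinct.

**Proposition 5.1.** Suppose every cycle of a client in a nonempty set $\mathcal A$ lasts at most $t$, and every cycle of any other client lasts at least $t'>t$. Then every chain $m_0<m_1<\cdots$ has $i_{m_n}\in\mathcal A$ for all $n>t/(t'-t)$.

*Proof.* The cycle ending at upload $m_{n+1}$ starts no earlier than upload $m_n$. If $i_{m_n}\in\mathcal A$, that client uploads again within time $t$. So $m_{n+1}$ occurs within time $t$, its cycle lasts at most $t$, and $i_{m_{n+1}}\in\mathcal A$.

Hence, if $i_{m_n}\notin\mathcal A$, none of $i_{m_0},\dots,i_{m_n}$ is in $\mathcal A$, and the first $n$ links take time at least $nt'$. A fixed client of $\mathcal A$ uploads at most once in each of these links, so they take time at most $(n+1)t$. Thus $n\le t/(t'-t)$. ∎

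With fixed cycle times and a unique fastest client, the chain eventually consists of that client alone.

Flexible uploading does not help if a gap remains between the two groups. The window in [1] is $0.75$ to $1.5$ times the designated number of epochs. Suppose processing speeds are equal and transmission time is negligible. If each client in one group holds more than twice the data of every remaining client, that group eventually leaves the chain for good.

### 5.2 Memoryless Uploads

Let the $i_k$ be independent with $\Pr(i_k=i)=\lambda_i>0$. Consecutive uploads from one client occur infinitely often, so Theorem 4.2(c) applies without unbounded noise. We derive the exact form of the square law of [8] for our chain.

The clients along a chain form a Markov chain. For a transition from $i$ to $j\ne i$, the skipped clients are $j$ and some set $U\subseteq[N]\setminus\{i,j\}$, in any order, after which $j$ uploads again. Therefore

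$$
P_{ij}=\lambda_j^2\sum_{U\subseteq[N]\setminus\{i,j\}}(|U|+1)!\prod_{l\in U}\lambda_l .
$$

The sum is positive and symmetric in $i$ and $j$. The Markov chain is thus irreducible and reversible, and the long-run share of client $i$ is almost surely

$$
\pi_i=\frac{\lambda_i^2}{\sum_j\lambda_j^2}. \tag{7}
$$

### 5.3 Effect on the Learned Model

Let client $i$ have loss $\frac12\|x-b_i\|^2$, and take $\chi=1$ and $p=2$. Let

$$
v_k=\eta(b_{i_k}-x_{\tau_k})+\xi_k,
$$

where $\eta\in(0,1]$ and the $\xi_k$ are independent and uniform on a fixed centered ball. Each iterate is a convex combination of $x_0$ and points $b_{i_k}+\xi_k/\eta$, so the iterates are bounded. After rescaling, Assumption 4.2 holds with $\beta=D$.

**Corollary 5.1.** In this example, let Assumption 4.1 hold and let $\sum_k\theta_k^{D/2}<\infty$. Let $z_n$ be the models along the eventual chain, as in (3).

(a) With fixed cycle times and client 1 uniquely fastest, $\frac1n\sum_{j<n}z_j\to b_1$ almost surely on the event that the run is eventually serial. After a capped warm-up, this event has probability at least $1-C\sum_{k\ge k_0}\theta_k^{D/2}$.

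(b) With memoryless uploads, $\frac1n\sum_{j<n}z_j\to\sum_i\lambda_i^2b_i\big/\sum_i\lambda_i^2$ almost surely.

*Proof.* Theorem 4.2 gives the probabilities of serialization. By (3),

$$
z_{n+1}-z_n=\bar\alpha\eta\,(b_{i_{m_{n+1}}}-z_n)+\bar\alpha\,\xi_{m_{n+1}}+o(1).
$$

Average over $n$. The left side tends to zero because the iterates are bounded. The noise averages to zero along each of the countably many chains, since chains are independent of the noise. Now use Proposition 5.1 or (7). ∎

For comparison, take a constant weight. The sums $\sum_{k<K}(x_k-x_{\tau_k})$ are bounded, because all but at most $2N$ of their terms cancel. Averaging (2) then shows that the time average of $x_k$ weights the $b_i$ by upload frequency.

Consider two clients with fixed cycle times whose speeds differ by 1%. A constant weight gives the faster client 50.2% of the influence. In the serial state, rule (1) gives it 100%, whatever the cap and the local learning rate.

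## 6 Conclusion

We studied the feedback between aggregation weights and the model distances from which they are computed. For exponents above one and noisy updates, a small budget can turn asynchronous averaging into serial training along a greedy chain. With Gaussian noise and sufficiently fast budget decay, this happens almost surely under every schedule that is independent of the noise. The upload times then decide whose data is learned. With regular uploads, exponents below one let a vanishing budget shrink all stale weights.

The budgets fitted in [1] decrease to positive constants, so only our finite-horizon statements can apply to them. We ran no experiments and do not claim that the reported runs satisfy (5). Comparing the logged weights with the greedy chain would test this directly. At $p=1$, the exponent of [3] and [4], we have ruled out eventual serialization for (2) under the assumptions of Theorem 4.3, but we have not determined the limiting weights.

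## Appendix A: Details of Proofs

### A.1 Proof of Lemma 4.2

If $A_m<1$, we declare $G_m$ false, and the probability bound holds once $C_1\ge1$. Assume $A_m\ge1$ and put $m'=\nu(m)$. With $k$ ranging over the skipped uploads, define

$$
Z=\min\Big\{1,\ \tfrac12\min_k\|v_m-c_{m,k}\|\Big\},\qquad
R=\max\Big\{1,\ \max_k\|v_k\|\Big\}.
$$

Both equal $1$ if nothing is skipped. The variable $Z$ is $\mathcal F_{m+1}$-measurable. Assumption 4.2 and union bounds give

$$
\Pr(Z\le u\mid\mathcal F_m)\le C_0u^\beta\quad(u>0),\qquad
\Pr(R>u\mid\mathcal F_{m+1})\le Nu^{-\beta}\quad(u\ge1), \tag{8}
$$

where $C_0=\max\{1,N(2/\sigma)^\beta\}$. In particular, $Z>0$ almost surely.

By (4), Lemma 4.1 applies with this $R$ and $\delta=\alpha_mZ$. Put $a=\alpha_m/s_{m'}$, so that $a\ge A_m/\kappa$ and $X=a^pZ^p/(\Lambda R)$. Define

$$
G_m=\{X^p\ge2\kappa a\}.
$$

On $G_m$ we have $X\ge1$ and $s_{m'}X^p\ge2\kappa\alpha_m$. Lemma 4.1(b) gives both conclusions claimed on $G_m$.

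The complement of $G_m$ is $\{R>(Z/t)^p\}$, where

$$
t^p=\Lambda(2\kappa)^{1/p}\,a^{-(p-1/p)} .
$$

Split according to whether $Z\le t$ or $2^jt<Z\le2^{j+1}t$ for some $j\ge0$. By (8),

$$
\Pr(G_m^c\mid\mathcal F_m)\le C_0t^\beta+\sum_{j\ge0}C_0(2^{j+1}t)^\beta\,N\,2^{-jp\beta}.
$$

The series converges because $p>1$. The right side is therefore a constant times $t^\beta$. Finally, $t^\beta$ is a constant times $a^{-\zeta}$, and $a^{-\zeta}\le\kappa^\zeta A_m^{-\zeta}$. ∎

### A.2 Proof of Lemma 4.3

Let $m_1=\nu(m)$ and $m_2=\nu(m_1)$, so that $m_2\le m+2N$. Fix the constants

$$
R=2N,\qquad a=\bar\alpha(2NLR\kappa)^{-p},\qquad t=(\Lambda RL)^{1/p},\qquad r=2t\kappa/a .
$$

Choose $\bar\theta_L\le1$ so small that $\theta_k\le\bar\theta_L$ implies $ts_k\le1$ and $Ls_k\le\bar\alpha$. Consider three events:

- $E_1$: every upload $k$ skipped between $m$ and $m_1$ has $\|v_k\|\le R$.
- $E_2$: every upload $k$ skipped between $m_1$ and $m_2$ has $\|v_{m_1}-c_{m_1,k}\|\ge r$.
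- $E_3$: every upload $k$ skipped between $m_1$ and $m_2$ has $\|v_k\|\le R$.

*The events force a large weight.* Suppose all three hold. We may assume $A_k<L$ for $m<k<m_1$, since otherwise we are done.

For $p\ge1$, rule (2) gives $\alpha_kd_k\le\theta_k\le s_k$. Each upload skipped by the first link thus moves the model by at most $(LR+1)s_k\le2LR\kappa s_{m_1}$. Therefore $d_{m_1}\le2NLR\kappa s_{m_1}$. Using $\theta_{m_1}^p=s_{m_1}^{p+1}$ and $s_{m_1}\le1$, we obtain $\alpha_{m_1}\ge as_{m_1}$.

By (4) and $E_2$, every upload $k$ skipped by the second link satisfies

$$
\|x_{m_1+1}-x_{\tau_k}\|\ge ars_{m_1}=2t\kappa s_{m_1}\ge2ts_{m_2}.
$$

Apply Lemma 4.1(b) with $\delta=ts_{m_2}$, for which $X=L$. It gives $A_{m_2}\ge\min\{\bar\alpha/s_{m_2},L^p\}\ge L$.

*The events have probability bounded below.* Since $\beta\ge1$, we have $\mathbb E[\|v_k\|\mid\mathcal F_k]\le1$. Markov's inequality gives

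$$
\Pr(E_1\mid\mathcal F_m)\ge\tfrac12,\qquad \Pr(E_3\mid\mathcal F_{m_1+1})\ge\tfrac12 .
$$

For $E_2$, set $u_1=1$, $w_j=u_j+2/\varphi(u_j)$, and $u_{j+1}=w_j+2r$. By Assumption 4.3 and Markov's inequality, the annulus $\{u_j<\|v\|\le w_j\}$ has conditional probability at least $\varphi(u_j)/2$.

An open ball of radius $r$ meets at most one of these annuli. The event $E_2$ excludes at most $N-1$ such balls, with $\mathcal F_{m_1}$-measurable centers. One of the first $N$ annuli therefore avoids them all, and

$$
\Pr(E_2\mid\mathcal F_{m_1})\ge\tfrac12\min_{j\le N}\varphi(u_j).
$$

Successive conditioning proves the lemma with $\rho_L=\frac18\min_{j\le N}\varphi(u_j)$. ∎

### A.3 Proof of Theorem 4.3

For $p\le1$ and $j>k_0$, we have $\alpha_jd_j\le\theta_j^pd_j^{1-p}\le\theta_j^p(1+d_j)$. Also $k-\tau_k\le B$, and

$$
d_k\le\sum_{j=\tau_k}^{k-1}\big(\|v_j\|+\alpha_jd_j\big).
$$

Each $\mathbb E d_k$ is finite by induction. Since $B\theta_j^p\le1/2$ for large $j$, all large $k$ satisfy

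$$
\mathbb Ed_k\le B+\tfrac12\Big(1+\max_{j<k}\mathbb Ed_j\Big).
$$

Hence $M:=\sup_k\mathbb Ed_k<\infty$.

(a) If $i_k\ne i_{k-1}$, then $\tau_k\le k-1$, so (4) applies with $m=k-1$. Fix $r>0$ and $L\ge1$. Outside an event of probability at most $\omega(r)+M/L$, we have $d_k\ge r\alpha_{k-1}$ and $d_{k-1}\le L$. For large $k$, these give

$$
d_k\ge r\bar\alpha(\theta_{k-1}/L)^p .
$$

By (2) and Assumption 4.1, $\alpha_k$ is then at most a constant times $\theta_k^{p(1-p)}$, where the constant does not depend on $k$. This tends to zero. Now let $r\to0$ and $L\to\infty$.

(b) Fix a chain. If $i_k\ne i_{k-1}$, it cannot contain both $k-1$ and $k$, so it skips infinitely many uploads. By Fatou's lemma, almost surely there is an integer $L\ge1$ such that $d_k\le L$ at infinitely many of them.

At such a $k$ with $\theta_k\le1$, we have $\alpha_k\ge\bar\alpha\theta_k/L$. If also $\|v_k\|>L+\kappa L/\bar\alpha$, then $\|x_{k+1}-x_k\|>\kappa\theta_k$. By Assumption 4.1, the link that skips $k$ is then not clean. By Assumption 4.3, this happens with conditional probability at least $\varphi(L+\kappa L/\bar\alpha)$.

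Lévy's extension of the Borel–Cantelli lemma [10, §12.15] states that events $E_k\in\mathcal F_{k+1}$ occur infinitely often almost surely on $\{\sum_k\Pr(E_k\mid\mathcal F_k)=\infty\}$. Applying it for each integer $L$ shows that infinitely many links of the chain are almost surely not clean. There are only countably many chains, which completes the proof. ∎
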